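# On the Price of Unknown Link Functions in Stochastic Differential Equations with Many Brownian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how far the root-$n$ theory of Maitra and Bhattacharya, for $n$ stochastic differential equations (SDEs) with time-varying covariates, extends to unknown link functions. We take covariates common to all subjects, and regard the state-dependent drift factor and the diffusion coefficient as known and regular. One covariate enters linearly. Another $p$ are independent Brownian paths and enter through unknown continuous links. If the first covariate is an independent Brownian path as well, then with arbitrarily high probability the minimax mean squared error for its coefficient has exact order $\min(1,p^2/n)$, against $\min(1,p/n)$ for linear links. For a fractional Brownian path of index $H<3/4$, the powers $p^2$ and $p$ become $p^{4H}$ and $p^{2H}$. For a smooth covariate we prove the lower bound $\min(1,p^3/n)$. The results rest on a pair of approximation theorems, which show that sums of arbitrary functions of $p$ independent Brownian paths resolve time down to the scale $p^{-2}$ and no further.

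**Keywords:** *Additive model; Brownian local time; Concurvity; Minimax lower bound; Superposition; Time-varying covariates.*

## 1 Introduction

Systems of SDEs describe groups of subjects that evolve randomly in continuous time, and covariates record the changing conditions under which they do so. Delattre et al. (2013) developed likelihood asymptotics for such systems, without covariates, as the number $n$ of subjects grows. Maitra and Bhattacharya (2016), henceforth MB, considered

$$dX_i(t)=\Big\{\xi_0+\sum_{l=1}^p\xi_lg_l(z_{il}(t))\Big\}b_\beta(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t).$$

Under regularity conditions they obtained consistency and root-$n$ normality of the maximum likelihood estimator and of the posterior. Große Ruse et al. (2017) treat multivariate parametric systems with covariates. In MB, the number $p$ is fixed and the continuous links $g_l$ are known.

Links are seldom known in practice, and one of MB's assumptions makes this a delicate matter. Their condition (H8) requires $n^{-1}\sum_ig_l(z_{il}(t))\to c_l(t)$ and $n^{-1}\sum_ig_l(z_{il}(t))^2\to c_l(t)^2$. The variation of each covariate term across subjects therefore vanishes in the limit. In their stock market example all subjects have exactly the same covariates. The effects of the covariates must then be separated along a single curve $t\mapsto z(t)$.

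We determine the cost of this when $p$ nuisance covariates are independent Brownian paths, shared by all subjects and entering through unknown links. The target is the coefficient $\xi$ of one more shared covariate $z_0$, independent of the others. Under conditions (A1)–(A3) below, with $b$ and $\sigma$ known, the minimax mean squared error has the following order with arbitrarily high probability.

| Covariate $z_0$ | Linear links | Unknown links |
|---|---|---|
| Brownian | $\min(1,p/n)$ | $\min(1,p^2/n)$ |
| Fractional Brownian, $H<3/4$ | $\min(1,p^{2H}/n)$ | $\min(1,p^{4H}/n)$ |

Thus $p$ unknown links cost as much as $p^2$ linear ones. For Brownian $z_0$, uniformly consistent estimation is possible if and only if $p=o(\sqrt n)$, and this remains so for infinitely differentiable links with $\sum_l\int g_l'^2\le1$. For a Lipschitz covariate such as $z_0(t)=t$, we show that $p=o(n^{1/3})$ is necessary.

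The classical theory of additive regression assumes a design density bounded away from zero (Stone, 1985), which a curve does not have. Near-dependence among additive components is called concurvity (Buja et al., 1989). It is standard that the information for $\xi$ is a squared distance from a sum of subspaces, and that such sums can be studied through products of projections (Bickel et al., 1993). Our task is to find the order of that distance as $p$ grows.

The question resembles the superposition problem of Kolmogorov (1957), with Brownian paths as the inner functions. The closest result we know is due to Phillips (1998), who showed that linear combinations of independent Wiener processes approximate continuous functions. We know of no earlier rate in $p$, in either direction, for nonlinear links. Theorems 4 and 9 provide both directions.

Section 2 describes the model. Section 3 proves the lower bound, Section 4 shows that it is attained, and Section 5 treats linear links. Section 6 concludes.

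We write $\|\cdot\|$ and $\|\cdot\|_{\mathbb R}$ for the norms of $L^2=L^2[0,1]$ and $L^2(\mathbb R)$. The Schatten norm of an operator, that is, the $\ell^q$ norm of its singular values, is $\|\cdot\|_{S_q}$. The orthogonal projection on a subspace $V$ is $P_V$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $p$.

## 2 The SDE set-up

For $i=1,\dots,n$ we observe, continuously on $[0,1]$,

$$dX_i(t)=\phi_\theta(t)\,b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\tag{2.1}$$

where the $W_i$ are independent standard Wiener processes.

### 2.1 Time-varying covariates with unknown links

The covariates $z_0,\dots,z_p$ are observed continuous paths, independent of the $W_i$. With $\theta=(\xi,g_1,\dots,g_p)$,

$$\phi_\theta(t)=\xi z_0(t)+\sum_{l=1}^pg_l(z_l(t)).$$

Any intercept is absorbed in $g_1$. Inference is conditional on the covariates. Each covariate then has compact range, and (H8) of MB holds exactly. We use three parameter spaces:

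- $\Theta$ consists of all $\theta$ with $|\xi|\le1$, continuous links and $\|\phi_\theta\|\le2$.
- $\Theta_{\rm sm}\subset\Theta$ also requires $g_l\in C^\infty(\mathbb R)$ and $\sum_l\|g_l'\|_{\mathbb R}^2\le1$.
- $\Theta_{\rm lin}\subset\Theta$ requires every $g_l$ to be affine. This is MB's model with identity links and known $\beta$.

### 2.2 Assumptions

**(A1)** The known functions $b$ and $\sigma>0$ are $C^1$ on $\mathbb R$, and $b^2+\sigma^2+b^2/\sigma^2\le K_0(1+x^2)$ for some $K_0$.

**(A2)** The initial values lie in a compact set $\mathfrak X$ on which $b$ has no zero.

**(A3)** The paths $z_1,\dots,z_p$ are independent standard Brownian motions, independent of $z_0$.

Condition (A1) corresponds to (H2) and (H4) of MB.

### 2.3 Likelihood and minimax risk

Let $\mathbb P_\theta$ be the law of $X_1,\dots,X_n$ given the covariates. Girsanov's formula gives the Kullback–Leibler divergence

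$$\mathcal K(\mathbb P_\theta,\mathbb P_{\theta'})=\frac12\sum_{i=1}^n\int_0^1(\phi_\theta-\phi_{\theta'})^2(t)\,E_\theta\Big[\frac{b^2}{\sigma^2}(X_i(t))\Big]dt.\tag{2.2}$$

The minimax risk over $\Theta'\subset\Theta$ is

$$\mathcal R_n(\Theta')=\inf_{\hat\xi}\sup_{\theta\in\Theta'}E_\theta(\hat\xi-\xi)^2.$$

It depends on the covariates. We say that a bound holds *with arbitrarily high probability* if, for each $\epsilon>0$, its constants can be chosen with the following property. For every $p\ge1$, the bound holds for all $n\ge1$ on a covariate event of probability at least $1-\epsilon$.

## 3 Minimax lower bound in the unknown-link set-up

We use Le Cam's two-point bound; see Tsybakov (2009), Theorem 2.2.

**Theorem 1 (Le Cam).** *If $\theta,\theta'\in\Theta'$ satisfy $\mathcal K(\mathbb P_\theta,\mathbb P_{\theta'})\le1/2$, then $\mathcal R_n(\Theta')\ge(\xi-\xi')^2/16$.*

### 3.1 Assumptions

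Put $\omega(f,h)^2=\int_0^{1-h}|f(t+h)-f(t)|^2dt$. In this section $z_0$ may be random or deterministic, subject to the following condition.

**(A4)** For some $\alpha\in(0,1]$ and $K_1<\infty$, we have $E\,\omega(z_0,h)^2\le K_1h^{2\alpha}$ for all $h\in(0,1]$.

Let $c_k(t)=\sqrt2\cos(\pi kt)$. For $j\ge0$ let $\mathcal V_j=\operatorname{span}\{c_k:2^j\le k<2^{j+1}\}$ and $f_j=P_{\mathcal V_j}f$. Together with the constants, these spaces span $L^2$.

The even $2$-periodic extension of $f$ satisfies

$$\int_{-1}^1|f(t+h)-f(t)|^2dt=8\sum_{k\ge1}\langle f,c_k\rangle^2\sin^2(\pi kh/2).$$

Average over $h\in[0,2^{-j}]$. For $k\ge2^j$ the squared sine averages to at least $1/3$. Folding $[-1,2]$ onto $[0,1]$ does not increase distances, so

$$\|f_j\|^2\le C2^j\int_0^{2^{-j}}\omega(f,h)^2dh.\tag{3.1}$$

In particular, (A4) gives $E\|(z_0)_j\|^2\le C2^{-2j\alpha}$.

### 3.2 Reduction to an approximation problem

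**Lemma 2.** *Assume (A1) and (A2). Suppose that continuous links satisfy $\|z_0-\sum_lg_l\circ z_l\|\le\varepsilon$, where $\varepsilon>0$. Then*

$$\mathcal R_n(\Theta)\ge c\min\{1,(n\varepsilon^2)^{-1}\}.$$

*If the links are affine, the same bound holds for $\Theta_{\rm lin}$. If they are $C^\infty$ with $\sum_l\|g_l'\|_{\mathbb R}^2\le p^2\varepsilon^2$, then*

$$\mathcal R_n(\Theta_{\rm sm})\ge c\min\{1,(n\varepsilon^2)^{-1},(p\varepsilon)^{-2}\}.$$

*Proof.* Let $\theta$ have $\xi=0$, first link equal to $1$ and all other links zero, so that $\phi_\theta\equiv1$. Let $\theta'=\theta+\delta\,(1,-g_1,\dots,-g_p)$. Then $\|\phi_{\theta'}-\phi_\theta\|\le\delta\varepsilon$.

Under $\theta$, linear growth bounds $E_\theta X_i(t)^2$ uniformly in $i$ and $t$. By (2.2) and (A1), the divergence is at most $Cn\delta^2\varepsilon^2$. Take $\delta=\min\{1,c/(\sqrt n\,\varepsilon)\}$ with $c$ small. Then $\theta'\in\Theta$ and Theorem 1 applies. For $\Theta_{\rm sm}$, require also $\delta\le1/(p\varepsilon)$. ∎

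We therefore study the quantity

$$e_p(f)^2=\inf_{g_l\in C^\infty}\Big\{\Big\|f-\sum_{l=1}^pg_l\circ z_l\Big\|^2+p^{-2}\sum_{l=1}^p\|g_l'\|_{\mathbb R}^2\Big\}.$$

### 3.3 An unbiased random link

One Brownian path can reproduce a given function on average, if the link is allowed to depend on the path.

**Lemma 3.** *Let $f\in\mathcal V_j$ with $\|f\|=1$, let $K=2^{j/2}$, and let $B$ be a two-sided Brownian motion. There is a $C^\infty$ function $g$, depending on $B$, such that $v=g\circ B$ satisfies on $[0,1]$*

$$Ev=f,\qquad E\|v\|^2\le CK,\qquad E\|g'\|_{\mathbb R}^2\le CK^3,\qquad E\,\omega(v,h)^2\le CK^3h.$$

*Proof.* Multiply the cosine polynomial $f$ by a fixed smooth cutoff that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. Call the product $F$. Then $\|F\|_{\mathbb R}\le C$ and $\|F''\|_{\mathbb R}\le CK^4$. For $u\in[K,2K]$ put

$$a_u=\frac{u^2}4F-\frac1{u^2}F''.$$

We have $|a_u|\le a:=K^2|F|+K^{-2}|F''|$ and $\|a\|_{\mathbb R}\le CK^2$. The function $e^{-\lambda|t|}/(2\lambda)$ is the Green function of $\lambda^2-\partial_t^2$. Taking $\lambda=u^2/2$ gives

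$$\int e^{-u^2|s-t|/2}a_u(t)\,dt=F(s).$$

Define $g=\operatorname{Re}G$, where

$$G(x)=\frac1K\int_K^{2K}\!\int_{-1}^2a_u(t)\,e^{iu(x-B_t)}\,dt\,du.$$

Since $Ee^{iu(B_s-B_t)}=e^{-u^2|s-t|/2}$, we obtain $Ev=f$. By Plancherel's identity,

$$E\|G'\|_{\mathbb R}^2\le\frac{2\pi}{K^2}\int_K^{2K}u^2\iint a(t)a(r)e^{-K^2|t-r|/2}\,dt\,dr\,du\le CK^{-1}\|a\|_{\mathbb R}^2\le CK^3.$$

For the other two bounds, let $W$ be a Brownian motion from $0$ and let $\kappa(u,t)$ be deterministic with $|\kappa(u,t)|\le\bar\kappa(t)$. For $t<r$,

$$Ee^{iuW_t-iu'W_r}=e^{-(u-u')^2t/2-u'^2(r-t)/2}.$$

Integrating in $u$ and then in $u'$ yields

$$E\Big|\frac1K\int_K^{2K}\!\int_0^2\kappa(u,t)e^{iuW_t}dt\,du\Big|^2\le\frac CK\iint_{0<t<r<2}\frac{\bar\kappa(t)\bar\kappa(r)}{\sqrt t}\,e^{-K^2(r-t)/2}\,dt\,dr.\tag{3.2}$$

Split the time integral defining $G(B_s)$ at $s$, and apply (3.2) to each part with $\bar\kappa(t)=a(s\pm t)$. Integrate over $s$, using $\int a(s\pm t)a(s\pm r)\,ds\le\|a\|_{\mathbb R}^2$. This gives $E\|v\|^2\le CK^{-3}\|a\|_{\mathbb R}^2\le CK$.

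The bound on $\omega$ follows at once when $h\ge K^{-2}$. For $h<K^{-2}$, put $\zeta=B_{s+h}-B_s$, and split the time integral in $G(B_{s+h})-G(B_s)$ into three parts.

- For $t<s$ the integrand is $a_u(t)(e^{iu\zeta}-1)e^{iu(B_s-B_t)}$. Condition on $\zeta$ and apply (3.2) with $\bar\kappa(t)=2K|\zeta|a(s-t)$. After integration in $s$, the mean square is at most $CK^2h\cdot K$.
- For $t>s+h$ the integrand is $a_u(t)(1-e^{-iu\zeta})e^{iu(B_{s+h}-B_t)}$, and the same argument applies.
- The remaining part has modulus at most $2K|\zeta|\int_s^{s+h}a$. It contributes at most $4K^2h^3\|a\|_{\mathbb R}^2\le CK^2h$.

Adding the three contributions completes the proof. ∎

By Lemma 3 and (3.1),

$$E\|v_i\|^2\le CK\min(1,2^{j-i})\qquad(i\ge0).\tag{3.3}$$

### 3.4 Verification of the approximation rate

Averaging independent unbiased approximants is Maurey's argument; see Barron (1993). By itself it gives only the rate $p^{-1/2}$. We split the covariates into four groups, and let each group correct the error left by the next.

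Suppose $p\ge4$ and let $m=\lfloor p/4\rfloor$. For $r=0,\dots,4$ define

$$N_r(f)^2=E\inf_{a\in\mathbb R,\ g_l\in C^\infty}\Big\{\Big\|f-a-\sum_{l\le rm}g_l\circ z_l\Big\|^2+p^{-2}\sum_{l\le rm}\|g_l'\|_{\mathbb R}^2\Big\}.$$

The infimum is the squared distance from $(f,0)$ to a linear subspace of $L^2\oplus L^2(\mathbb R)^{rm}$. Hence $N_r^2$ is a nonnegative quadratic form. It vanishes on constants, $N_r\le\|\cdot\|$, and $Ee_p(f)^2\le N_4(f)^2$.

Put $\eta_j=2^j/p^2$. Say that $N_r$ *has exponent* $\tau$ if $N_r(f)\le C\min(1,\eta_j^\tau)\|f\|$ for all $j$ and all $f\in\mathcal V_j$. Only the indices with $\eta_j\le1$ need checking.

Fix such a $j$ and a unit vector $f\in\mathcal V_j$. Extend each $z_l$ with $rm<l\le(r+1)m$ to a two-sided Brownian motion, using independent auxiliary randomness. Give it the link of Lemma 3, divided by $m$. The residual is $f-m^{-1}\sum_lv^{(l)}$, where the $v^{(l)}$ are independent copies of $v$ with mean $f$. It is independent of $z_1,\dots,z_{rm}$. Optimizing the links of those covariates gives

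$$N_{r+1}(f)^2\le E\,N_r\Big(f-\frac1m\sum_lv^{(l)}\Big)^2+\frac{CK^3}{mp^2}\le\frac1mE\,N_r(v)^2+C\eta_j^{3/2}.\tag{3.4}$$

Since $EN_0(v)^2\le CK$ and $K/p=\eta_j^{1/2}$, the form $N_1$ has exponent $1/4$.

Now suppose that $N_r$ has an exponent $\tau>0$ with $\tau\ne1/2$. By (3.3) and Minkowski's inequality,

$$\big(EN_r(v)^2\big)^{1/2}\le C\sqrt K\sum_{i\ge0}\min(1,\eta_i^\tau)\min\big(1,(\eta_j/\eta_i)^{1/2}\big)\le C\sqrt K\,\eta_j^{\min(\tau,1/2)}.$$

By (3.4), $N_{r+1}$ has exponent $1/4+\min(\tau,1/2)$. So $N_2$ has exponent $1/2$, and therefore also $3/8$. Then $N_3$ has exponent $5/8$, and $N_4$ has exponent $3/4$.

The triangle inequality over the blocks proves the next theorem for $p\ge4$. For $p<4$ it follows by using constant links.

**Theorem 4.** *For independent standard Brownian motions $z_1,\dots,z_p$ and every $f\in L^2$,*

$$\big(E\,e_p(f)^2\big)^{1/2}\le C\sum_{j\ge0}\min\big\{1,(2^j/p^2)^{3/4}\big\}\|f_j\|,$$

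*where $C$ is an absolute constant.*

### 3.5 Verification of the lower bound

Assume (A4) with $\alpha\ne3/4$, and put $\gamma=\min(2\alpha,3/2)$. Apply Theorem 4 conditionally on $z_0$, and then use Minkowski's inequality:

$$\big(Ee_p(z_0)^2\big)^{1/2}\le C\sum_{j\ge0}\min(1,\eta_j^{3/4})\,2^{-j\alpha}\le Cp^{-\gamma}.$$

By Markov's inequality, $e_p(z_0)<\varepsilon:=Cp^{-\gamma}$ with arbitrarily high probability. If $\alpha\ge1/2$, then $p\varepsilon\le C$. Lemma 2 now gives the lower bound.

**Theorem 5.** *Assume (A1)–(A4) with $\alpha\neq3/4$. With arbitrarily high probability,*

$$\mathcal R_n(\Theta)\ge c\min\big\{1,\ p^{\min(4\alpha,3)}/n\big\}.$$

*If $\alpha\ge1/2$, the same bound holds for $\Theta_{\rm sm}$.*

## 4 Attainment of the lower bound in the unknown-link set-up

Let $\mathcal G_l\subset L^2$ be the closed subspace of square-integrable Borel functions of $z_l$, and let $P_l$ be its projection. Let $\mathcal G$ be the closure of $\mathcal G_1+\dots+\mathcal G_p$. We have to show that $z_0$ is not too close to $\mathcal G$. No smoothness of the links is available, and every $\mathcal G_l$ has infinite dimension.

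### 4.1 Assumptions

**(A5)** The path $z_0$ is a fractional Brownian motion of index $H\in(0,1)$.

This implies (A4) with $\alpha=H$. By Bronski (2003), the decreasing eigenvalues of the covariance operator of $z_0$ on $L^2$ satisfy $\lambda_k\ge ck^{-2H-1}$.

### 4.2 An estimator

**Lemma 6.** *Assume (A1) and (A2). Let $\mathcal N\subset L^2$ be a closed subspace containing $\phi_\theta-\xi z_0$ for all $\theta\in\Theta'\subset\Theta$. If $d=\operatorname{dist}(z_0,\mathcal N)>0$, then $\mathcal R_n(\Theta')\le C\min\{1,(nd^2)^{-1}\}$.*

*Proof.* The estimator $0$ has risk at most $1$, so only the second bound needs proof. Put $S(t)=\sum_i(b/\sigma)^2(X_i(t))$. We first show that, for some $c_0>0$,

$$\sup_{\theta\in\Theta}\sup_t\mathbb P_\theta\{S(t)<c_0n\}\le C/n.\tag{4.1}$$

Choose $r>0$ such that $b^2/\sigma^2\ge c$ within distance $r$ of $\mathfrak X$. Let $\mathcal E_i$ be the event that $|X_i(t)-x^i|<r$ for all $t\le1$.

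Let $Z$ be the Girsanov density that removes the drift of $X_i$ until it leaves this interval. Then $E_\theta Z^2\le\exp(C\|\phi_\theta\|^2)\le C$. Under the new measure the stopped process is a time-changed Brownian motion with bounded clock rate. Hence $E_\theta[Z1_{\mathcal E_i}]\ge c$, and the Cauchy–Schwarz inequality gives $\mathbb P_\theta(\mathcal E_i)\ge c$. Since $S(t)\ge c\sum_i1_{\mathcal E_i}$, Chebyshev's inequality proves (4.1).

Let $w=z_0-P_{\mathcal N}z_0$, so that $\|w\|=d$ and $\langle w,\phi_\theta\rangle=\xi d^2$. Put $\chi(t)=1\{S(t)\ge c_0n\}$. With weights of the kind used by Aalen (1980), define

$$\hat\xi=\frac1{d^2}\sum_{i=1}^n\int_0^1w(t)\frac{\chi(t)}{S(t)}\,\frac b{\sigma^2}(X_i(t))\,dX_i(t),$$

where $0/0=0$. Then $d^2(\hat\xi-\xi)$ equals $-\int w\phi_\theta(1-\chi)\,dt$ plus a centred stochastic integral of variance at most $d^2/(c_0n)$. By (4.1) and Minkowski's inequality, the first term has root mean square at most $Cn^{-1/2}\int|w\phi_\theta|\le Cdn^{-1/2}$. ∎

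### 4.3 The mean projection of one covariate

Let $B$ be a standard Brownian motion, $L_t^x$ its local time, and $L(x)=L_1^x$. Define $A:L^2(\mathbb R)\to L^2$ by $Ag=g\circ B$. We use the following facts from Revuz and Yor (1999, Chapters VI and XI).

- By the occupation formula, $A^*f(x)=\int_0^1f\,dL^x$, and $A^*A$ is multiplication by $L$.
- The variable $\|A\|_{\rm op}^2=\sup_xL(x)$ has all moments.
- The inverse local time $\tau_a=\inf\{t:L_t^x>a\}$ has density $q_{|x|+a}$, where $q_y(s)=y(2\pi s^3)^{-1/2}e^{-y^2/(2s)}$.

The projection on functions of $B$ is $Pf=(A^*f/L)\circ B$. For $0<\delta\le\infty$, let $P^\delta\preceq P$ be the projection $P^\delta f=(1\{L\le\delta\}A^*f/L)\circ B$. Put $\Pi^\delta=EP^\delta$ and $\Pi=EP$. For bounded $f,f'$,

$$\langle f,P^\delta f'\rangle=\int_{\{0<L\le\delta\}}\frac1{L(x)}\iint f(s)f'(t)\,dL_s^x\,dL_t^x\,dx.$$

On $\{s<t\}$ substitute $s=\tau_a$ and $t=\tau_{a+a'}$. By the strong Markov property, $(s,t)$ has density $q_{|x|+a}(s)q_{a'}(t-s)$. Given these times, with $t<1$, the total $L(x)$ is distributed as $a+a'+\sqrt{1-t}\,|\zeta|$ with $\zeta$ standard normal.

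As a function of $a$, the integral $\int q_{|x|+a}(s)\,dx$ is the density of $\sqrt s\,|\zeta|$. As a function of $a'$, $\sqrt{2\pi r}\,q_{a'}(r)$ is the density of $\sqrt r\,\varrho$, where $\varrho$ has density $ye^{-y^2/2}$ on $(0,\infty)$. Hence $\Pi^\delta$ has the symmetric kernel given, for $s<t$, by

$$\Pi^\delta(s,t)=\frac{E[Y^{-1}1\{Y\le\delta\}]}{\sqrt{2\pi(t-s)}},\qquad Y=\sqrt s\,|\zeta_1|+\sqrt{t-s}\,\varrho+\sqrt{1-t}\,|\zeta_2|,\tag{4.2}$$

where $\zeta_1,\varrho,\zeta_2$ are independent.

Put $\rho(t)=\min(t,1-t)$. The largest of the three gaps $s$, $t-s$, $1-t$ is at least $1/3$. The second largest is at least $\max\{\rho(s),\rho(t)\}/2$. Let $Y_1,Y_2$ be the corresponding summands of $Y$. For $1\le\kappa\le9/8$ we have $Y^{-\kappa}\le Y_1^{-(\kappa-1/4)}Y_2^{-1/4}$. Negative moments of $|\zeta|$ and $\varrho$ of order below $1$ are finite. Taking $\kappa=1$ and $\kappa=9/8$ gives, for all $s\ne t$,

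$$\Pi(s,t)\le C\rho(t)^{-1/8}|t-s|^{-1/2},\qquad\Pi^\delta(s,t)\le C\delta^{1/8}\rho(t)^{-1/8}|t-s|^{-1/2}.\tag{4.3}$$

The derivative of $Y$ with respect to any gap is at most $Y$ divided by that gap. Differentiating (4.2) therefore gives

$$|\partial_t\Pi(s,t)|\le C\,\Pi(s,t)\{|t-s|^{-1}+\rho(t)^{-1}\}.\tag{4.4}$$

For $N=2^j$, let $h_1,\dots,h_N$ be the normalized Haar functions on the intervals $I_\mu=[(\mu-1)/N,\mu/N]$. Let $D_j$ be the projection on their span.

**Lemma 7.** *For $N=2^j$, $2\le q\le4$ and $\delta>0$,*

$$\operatorname{tr}(D_j\Pi)\le C\sqrt N,\qquad\|D_j\Pi D_j\|_{S_q}\le CN^{1/q-1/2},\qquad\operatorname{tr}(D_j\Pi^\delta D_j\Pi)\le C\delta^{1/8}\log(2N).$$

*Proof.* Write $[k]=1+|k|$, $\bar\mu=\min(\mu,N+1-\mu)$ and $w_\mu=(N/\bar\mu)^{1/8}$. Then $\sum_\mu w_\mu^q\le CN$ for $q\le4$. By (4.3), the entries $m_{\mu\nu}=\langle h_\mu,\Pi h_\nu\rangle$ satisfy

$$|m_{\mu\nu}|\le Cw_\mu N^{-1/2}[\mu-\nu]^{-1/2}.$$

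The entries of $\Pi^\delta$ satisfy the same bound with an extra factor $\delta^{1/8}$. Summation proves the first and third assertions.

If $|\mu-\nu|\ge2$ and $\bar\mu\ge2$, then (4.4) and $\int h_\mu=0$ improve the bound to

$$|m_{\mu\nu}|\le Cw_\mu N^{-1/2}[\mu-\nu]^{-3/2}+Cw_\mu N^{-1/2}\bar\mu^{-1}[\mu-\nu]^{-1/2}.$$

In the other cases this follows from the previous bound. Split $m=m'+m''$ according to the two terms.

A matrix supported on one diagonal has Schatten norm equal to the $\ell^q$ norm of its entries. Summing over diagonals gives $\|m'\|_{S_q}\le CN^{1/q-1/2}$. Finally,

$$\|m''\|_{S_q}^2\le\|m''\|_{S_2}^2\le CN^{-3/4}\log(2N)\le CN^{2/q-1}.\qquad∎$$

### 4.4 The interaction of two covariates

The kernel $\Pi$ just fails to be square integrable, so second moments do not control $P_1P_2$. We use fourth moments instead.

**Lemma 8.** *Under (A3), there is an absolute $\eta>0$ such that $E\|P_1D_jP_2\|_{S_4}^4\le C2^{-\eta j}$ for all $j\ge0$.*

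*Proof.* Write $D=D_j$ and $N=2^j$, and let $A_l$ be the operator $A$ of the path $z_l$. The first two steps show that

$$E\|A_1^*DA_2\|_{S_4}^4\le CN^{-1/36}.\tag{4.5}$$

Let $K=N^{1/4}$, and let $\Lambda$ project $L^2(\mathbb R)$ on the frequencies $|u|\le K$. The Fourier transform of $A_1^*h_\mu$ is $\psi_\mu(u)=\int h_\mu(t)e^{iuz_1(t)}dt$.

*Step 1: low frequencies.* Since $\int h_\mu=0$,

$$|\psi_\mu(u)|^2\le u^2\int_{I_\mu}|z_1(t)-z_1(\mu/N)|^2dt.$$

Plancherel's identity and Minkowski's inequality give $E\|\Lambda A_1^*D\|_{S_2}^4\le C(K^3/N)^2$. By independence and the moment bound on $\|A_2\|_{\rm op}$, we get $E\|\Lambda A_1^*DA_2\|_{S_4}^4\le CN^{-1/2}$.

*Step 2: high frequencies.* Let $\Gamma$ and $\Gamma'$ be the matrices of $DA_1(I-\Lambda)A_1^*D$ and $DA_2A_2^*D$ in the basis $(h_\mu)$. Then

$$E\|(I-\Lambda)A_1^*DA_2\|_{S_4}^4=\sum_{\mu_1,\dots,\mu_4}E[\Gamma_{\mu_1\mu_2}\Gamma_{\mu_3\mu_4}]\,E[\Gamma'_{\mu_2\mu_3}\Gamma'_{\mu_4\mu_1}].\tag{4.6}$$

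For $t\in[0,1]^4$, let $\Sigma(t)$ be the covariance matrix of $(B_{t_1}-B_{t_2},B_{t_3}-B_{t_4})$. Write $t_{rs}=|t_r-t_s|$ and

$$y_1=t_{12}t_{34},\qquad y_2=t_{23}t_{41},\qquad y_3=t_{13}t_{24},\qquad\Omega=y_1^{-5/9}+y_2^{-5/9}+y_3^{-5/9}.$$

We have $\det\Sigma=y_1-o^2$, where $o$ is the length of the overlap of the two time intervals. If $o^2\le y_1/2$, then $\det\Sigma\ge y_1/2$. Otherwise the intervals meet, and $\det\Sigma\ge o\,(t_{12}+t_{34}-2o)$. The last factor equals either $t_{13}+t_{24}$ or $t_{23}+t_{41}$. In every case $\det\Sigma\ge c\{y_1\min(y_1,y_2,y_3)\}^{1/2}$, so

$$(\det\Sigma)^{-5/9}\le Cy_1^{-5/18}\Omega^{1/2}.\tag{4.7}$$

Since $\Gamma_{\mu\nu}=(2\pi)^{-1}\int_{|u|>K}\psi_\mu\bar\psi_\nu\,du$, the first expectation in (4.6) equals $\int\prod_rh_{\mu_r}(t_r)\,k(t)\,dt$, where

$$k(t)=(2\pi)^{-2}\iint_{|u_1|,|u_2|>K}e^{-u^\top\Sigma(t)u/2}\,du.$$

To justify the interchange, truncate the frequencies and use dominated convergence. The truncated entries are bounded by $\|A_1\|_{\rm op}^2$, and $(\det\Sigma)^{-1/2}$ is integrable by (4.7).

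As $\operatorname{tr}\Sigma\le2$, we have $u^\top\Sigma u\ge K^2\det\Sigma$ on the domain of integration. Hence

$$k\le C(\det\Sigma)^{-1/2}e^{-K^2\det\Sigma/4}\le CK^{-1/9}(\det\Sigma)^{-5/9}.$$

On each cube $I_{\mu_1}\times\dots\times I_{\mu_4}$, the average of $y_r^{-5/9}$ is at most $C$ times its infimum. Indeed, this holds for $|s-t|^{-5/9}$ on $I_\mu\times I_\nu$, and $y_r^{-5/9}$ is a product of two such factors in separate variables. By (4.7) and the Cauchy–Schwarz inequality, for every $t$ in the cube,

$$|E\,\Gamma_{\mu_1\mu_2}\Gamma_{\mu_3\mu_4}|\le CK^{-1/9}N^{-2}\,y_1(t)^{-5/18}\Omega(t)^{1/2}.$$

The same argument applies to the second expectation in (4.6), because $\det\Sigma\le1$. There $y_2$ replaces $y_1$, and the factor $K^{-1/9}$ is absent. Thus (4.6) is at most

$$CK^{-1/9}\int(y_1y_2)^{-5/18}\Omega\,dt\le CK^{-1/9}\Big(\int(y_1y_2)^{-25/36}dt\Big)^{2/5}\Big(\int\Omega^{5/3}dt\Big)^{3/5}.$$

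The last integral is finite because $25/27<1$. For the other, note that $y_1y_2=t_{12}t_{23}t_{34}t_{41}$. By the arithmetic–geometric mean inequality, $(y_1y_2)^{-25/36}$ is at most the sum of $(t_{12}t_{23}t_{34})^{-25/27}$ and its cyclic variants, and each of these is integrable. This proves (4.5).

*Step 3: division by the local time.* Put $Q_l=P_l-P_l^\delta$. Then $Q_l=A_lM_l^2A_l^*$, where $M_l$ is multiplication by $L^{-1/2}1\{L>\delta\}$ for the path $z_l$. We have $\|A_lM_l\|_{\rm op}\le1$ and $\|M_l\|_{\rm op}\le\delta^{-1/2}$. Therefore

$$\|Q_1DQ_2\|_{S_4}\le\delta^{-1}\|A_1^*DA_2\|_{S_4}.$$

Now decompose

$$P_1DP_2=Q_1DQ_2+P_1^\delta DP_2+Q_1DP_2^\delta.$$

The last two terms are contractions, so for them $\|\cdot\|_{S_4}^4\le\|\cdot\|_{S_2}^2$. By independence, each has $E\|\cdot\|_{S_2}^2\le\operatorname{tr}(D\Pi^\delta D\Pi)$. Lemma 7 and (4.5) give

$$E\|P_1DP_2\|_{S_4}^4\le C\delta^{-4}N^{-1/36}+C\delta^{1/8}\log(2N).$$

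Take $\delta=N^{-1/288}$. ∎

### 4.5 The effective dimension of $p$ covariates

Let $V\subset L^2$ be a deterministic subspace of dimension $k$. We show that $E\operatorname{tr}(P_VP_{\mathcal G})\le Cp\sqrt k$. This is trivial if $k\le p^2$, so assume $k>p^2$.

Choose $J$ with $k\le2^J<2k$. For $J<J'\le\infty$ put $R_{J'}=\sum_{J\le j<J'}D_j$, and write $R=R_\infty$. The triangle inequality for $\|R_{J'}\Pi^{1/2}\|_{S_{2q}}$ gives

$$\|R_{J'}\Pi R_{J'}\|_{S_q}^{1/2}\le\sum_{j\ge J}\|D_j\Pi D_j\|_{S_q}^{1/2}.$$

Hence Lemmas 7 and 8 imply, uniformly in $J'$ and for $q=3,4$,

$$\operatorname{tr}((I-R)\Pi)\le C\sqrt k,\qquad\|R_{J'}\Pi R_{J'}\|_{S_q}\le Ck^{1/q-1/2},\qquad E\|P_1R_{J'}P_2\|_{S_4}^4\le C.\tag{4.8}$$

Since $\Pi\preceq2(I-R)\Pi(I-R)+2R\Pi R$, Hölder's inequality gives

$$\operatorname{tr}(P_V\Pi)\le C\sqrt k+2k^{3/4}\|R\Pi R\|_{S_4}\le C\sqrt k.\tag{4.9}$$

Define $U:\bigoplus_l\mathcal G_l\to L^2$ by $U(v_1,\dots,v_p)=\sum_lv_l$. Then $UU^*=\sum_lP_l$, and

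$$U^*U\succeq U^*RU=I-\Delta+O.$$

Here $\Delta$ is block diagonal with blocks $P_l(I-R)P_l$. The operator $O$ has blocks $P_lRP_{l'}$ for $l\ne l'$ and zero diagonal blocks. By (4.8), $E\operatorname{tr}\Delta\le Cp\sqrt k$.

To bound $O$, replace $R$ by the finite-rank projection $R_{J'}$ and call the result $O_{J'}$. The matrices $T_l=R_{J'}P_lR_{J'}$ are independent, satisfy $0\preceq T_l\preceq I$, and have mean $\bar T=R_{J'}\Pi R_{J'}$. Moreover,

$$\operatorname{tr}O_{J'}^4=\sum\operatorname{tr}(T_{l_1}T_{l_2}T_{l_3}T_{l_4}),$$

where the sum is over quadruples whose cyclically adjacent indices differ. There are three kinds of terms.

- If all four indices differ, the mean is $\operatorname{tr}\bar T^4\le C/k$.
- If exactly one of $l_1=l_3$ and $l_2=l_4$ holds, the mean is $E\operatorname{tr}(T_1\bar TT_1\bar T)\le E\operatorname{tr}(\bar TT_1\bar T)=\operatorname{tr}\bar T^3\le C/\sqrt k$.
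- If both hold, the mean is $E\|P_1R_{J'}P_2\|_{S_4}^4\le C$.

As $J'\to\infty$, $O_{J'}\to O$ strongly. Lower semicontinuity of the Schatten norm and Fatou's lemma give

$$E\|O\|_{S_4}^4\le C\big(p^4/k+p^3/\sqrt k+p^2\big)\le Cp\sqrt k.$$

Consider the eigenvectors of $\Delta$ and of $O$ whose eigenvalues exceed $1/4$ in modulus. Together they span a space of dimension at most $r=4\operatorname{tr}\Delta+256\|O\|_{S_4}^4$. On its orthogonal complement, $\langle v,U^*Uv\rangle\ge\|v\|^2/2$. So the spectral projection of $U^*U$ on $[0,1/2)$ has rank at most $r$. By the polar decomposition, so does the spectral projection of $UU^*$ on $(0,1/2)$. Finally,

$$P_{\mathcal G}=1_{(0,\infty)}(UU^*)\preceq1_{(0,1/2)}(UU^*)+2\sum_lP_l.$$

Thus $E\operatorname{tr}(P_VP_{\mathcal G})\le Er+2p\operatorname{tr}(P_V\Pi)$. With (4.9), this proves the converse to Theorem 4.

**Theorem 9.** *For independent standard Brownian motions $z_1,\dots,z_p$ and every deterministic finite-dimensional subspace $V\subset L^2$,*

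$$E\operatorname{tr}(P_VP_{\mathcal G})\le Cp\sqrt{\dim V},$$

*where $C$ is an absolute constant.*

By Theorem 4, a cosine of frequency much smaller than $p^2$ lies almost in $\mathcal G$. By Theorem 9, most members of any orthonormal family of size much larger than $p^2$ are almost orthogonal to $\mathcal G$. Both statements are in mean square.

### 4.6 Verification of the upper bound

Assume (A5), and let $\mathcal N$ be a random closed subspace independent of $z_0$. Let $V_k$ be the span of the first $k$ eigenfunctions of the covariance of $z_0$. Given $\mathcal N$, the variable $Z=\operatorname{dist}(z_0,\mathcal N)^2$ is a nonnegative Gaussian quadratic form. Its conditional mean satisfies

$$\bar Z\ge\lambda_k\{k-\operatorname{tr}(P_{V_k}P_{\mathcal N})\}.$$

Any such form has $Ee^{-sZ}\le(1+2s\bar Z)^{-1/2}$. If $\bar Z>0$, taking $s=1/(x\bar Z)$ gives $\Pr(Z\le x\bar Z\mid\mathcal N)\le2\sqrt x$. Therefore, for $0<x<1$,

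$$\Pr\{\operatorname{dist}(z_0,\mathcal N)^2\le cxk^{-2H}\}\le2\sqrt x+\Pr\{\operatorname{tr}(P_{V_k}P_{\mathcal N})>k/2\}.\tag{4.10}$$

Take $\mathcal N=\mathcal G$ and $k=\lceil p^2/x\rceil$. By Theorem 9 and Markov's inequality, the right side is at most $C\sqrt x$. So $\operatorname{dist}(z_0,\mathcal G)\ge cp^{-2H}$ with arbitrarily high probability. Lemma 6 turns this into an upper bound on the risk, and Theorem 5 supplies the matching lower bound.

**Theorem 10.** *Assume (A1)–(A3) and (A5) with $H<3/4$. With arbitrarily high probability,*

$$c\min(1,p^{4H}/n)\le\mathcal R_n(\Theta)\le C\min(1,p^{4H}/n).$$

*If $1/2\le H<3/4$, the same bounds hold for $\Theta_{\rm sm}$. In particular, for Brownian $z_0$ and $p=p_n$, either risk tends to zero in probability if and only if $p_n=o(\sqrt n)$.*

## 5 Minimax rate in the linear-link set-up

For comparison, let $\mathcal N=\operatorname{span}(1,z_1,\dots,z_p)$. With $k=2(p+1)$, the last probability in (4.10) is zero. Hence $\operatorname{dist}(z_0,\mathcal N)\ge cp^{-H}$ with arbitrarily high probability.

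For the reverse bound, let $p\ge4$, $m=\lfloor p/2\rfloor$ and $f\in L^2$. The variables

$$G_{kl}=\pi k\langle z_l,c_k\rangle=-\sqrt2\int_0^1\sin(\pi kt)\,dz_l(t)$$

are independent standard normals. Let $G$ be the $m\times p$ matrix formed by those with $k\le m$. Put $y_k=\pi k\langle f,c_k\rangle$ for $k\le m$, and $a=G^\top(GG^\top)^{-1}y$.

The combination $\sum_la_lz_l$ matches the first $m$ cosine coefficients of $f$. The formula for the mean of an inverse Wishart matrix gives $E|a|^2=|y|^2/(p-m-1)$. The variables $G_{kl}$ with $k>m$ are independent of $a$, so

$$E\operatorname{dist}(f,\mathcal N)^2\le\sum_{k>m}\Big\{\langle f,c_k\rangle^2+\frac{E|a|^2}{\pi^2k^2}\Big\}\le C\sum_{j\ge0}\min(1,4^j/p^2)\|f_j\|^2.$$

The final bound is trivial for $p<4$. For $f=z_0$, its expectation is at most $Cp^{-2H}$ by (3.1). Markov's inequality and Lemmas 2 and 6 now give the following.

**Theorem 11.** *Assume (A1)–(A3) and (A5). With arbitrarily high probability,*

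$$c\min(1,p^{2H}/n)\le\mathcal R_n(\Theta_{\rm lin})\le C\min(1,p^{2H}/n).$$

## 6 Summary and conclusion

MB obtained root-$n$ inference for a fixed number of covariates with known links. We have determined how far this extends when the covariates are independent Brownian paths shared by all subjects. With linear links, a coefficient can be estimated uniformly consistently exactly when $p=o(n)$. With unknown links for the other covariates, the limit is exactly $p=o(\sqrt n)$.

The lower bounds apply to every estimator, and so they persist when $b$ contains an unknown parameter $\beta$. They also limit Bayesian inference. For any prior, the posterior mean squared distance from the true $\xi$ is at least the squared error of the posterior mean. Its worst-case expectation is therefore at least $\mathcal R_n$.

Our upper bounds take $b$ as known and give orders rather than sharp constants. For Lipschitz $z_0$, and for fractional Brownian $z_0$ with $H>3/4$, Theorem 5 gives the lower bound $\min(1,p^3/n)$. We have not proved that this bound is attained, nor found the exact order at $H=3/4$.
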